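# Iteratively Reweighted Nuclear Norm Minimization Need Not Converge for Smooth Concave Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Iteratively Reweighted Nuclear Norm (IRNN) algorithm minimizes a smooth loss plus a concave penalty on the singular values. Its accumulation points are stationary, and convergence of the whole sequence is known under a Kurdyka–Łojasiewicz hypothesis. We show that this hypothesis cannot be dropped, even for matrix completion. We construct a $6\times6$ matrix with two missing entries and a $C^\infty$, strictly concave, increasing penalty for which the global minimizers form a closed curve. For each admissible step size and almost every start near this curve, IRNN accumulates at all of its points. The same happens, on an open set of starts, to every method with the usual sufficient decrease and relative error properties. The penalty can be taken in any non-quasianalytic Denjoy–Carleman class, whereas bounded runs converge in every quasianalytic class. We also give counterexamples for other least squares losses and for reweighted $\ell_1$ minimization.

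## 1. Introduction

Lu, Tang, Yan and Lin [1] study the problem
$$\min_{X\in\mathbb R^{m\times n}}F(X)=\sum_i g(\sigma_i(X))+f(X)\tag{1}$$
under three assumptions.

- **A1.** On $[0,\infty)$ the penalty $g$ is nonnegative, continuous, concave and increasing.
- **A2.** The loss $f$ is nonnegative and has an $L(f)$-Lipschitz gradient.
- **A3.** $F$ is coercive.

Their experiments concern matrix completion, where
$$f(X)=\tfrac12\|\mathcal P_\Omega(X-M)\|^2,\qquad L(f)=1.\tag{2}$$
Here $\|\cdot\|$ is the Frobenius norm and $\mathcal P_\Omega$ keeps the observed entries. For a fixed $\mu>L(f)$, their IRNN algorithm computes an SVD $X^k-\nabla f(X^k)/\mu=U\operatorname{Diag}(y)V^T$ and sets
$$X^{k+1}=U\operatorname{Diag}\big((y_i-w_i^k/\mu)_+\big)V^T,\qquad w_i^k=g'(\sigma_i(X^k)).\tag{3}$$
A supergradient replaces $g'$ at a kink. They prove that $F(X^k)$ decreases, that $X^{k+1}-X^k\to0$, and that all accumulation points are stationary. Whether $X^k$ converges is not decided there.

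Later work obtains convergence of IRNN and related methods by assuming the Kurdyka–Łojasiewicz (KL) property [2, 3, 4, 5]. Some such assumption is needed for general smooth functions, since a gradient trajectory can follow a spiral groove forever [6, 7]. Discrete versions of this "Mexican hat" appear in [8], and [9] gives counterexamples for several methods in smooth convex optimization.

Those constructions choose a function of several variables freely. In (1)–(2) the loss is a convex quadratic, and the only free function is concave and has one variable. To our knowledge, no bounded nonconvergent run was known in this setting.

In this work we construct such runs. They approach a closed curve of global minimizers and accumulate at every point of it, from almost every nearby start (Theorem 1). The construction needs nothing from the smoothness class of $g$ except bump functions. This identifies the exact threshold: **a Denjoy–Carleman class of penalties guarantees convergence of all bounded IRNN runs on matrix completion if and only if it is quasianalytic** (Theorem 2).

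The spiral groove is the idea of [6, 7]. What is new is the way it is produced. We find a completion problem in which three singular values are constant along the same closed curve, but leave their values at different rates at different points of it. Three scalar functions of these singular values then suffice to form the groove.

## 2. Smooth Penalties with a Spiral Landscape

### 2.1 Descent Steps and Smoothness Classes

We use the two conditions of Attouch, Bolte and Svaiter [2], with $\partial$ the limiting subdifferential.

**Definition 1.** Let $a,b>0$. A step from $x$ to $x^+$ is an *$(a,b)$-descent step* for $F$ if
$$F(x^+)+a\|x^+-x\|^2\le F(x),\qquad \operatorname{dist}(0,\partial F(x^+))\le b\|x^+-x\|.$$
A sequence of such steps is an *$(a,b)$-descent sequence*.

The proximal gradient method with the exact proximal map [10] and $\mu>L(f)$ has this property [2]. So does IRNN, by the following standard computation.

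**Lemma 1.** *Assume A1 and A2. Let $g'$ be $K$-Lipschitz on a relatively open interval of $[0,\infty)$ containing the singular values of $X^k$ and $X^{k+1}$. Then (3) is a descent step with $a=(\mu-L(f))/2$ and $b=\mu+L(f)+K$.*

**Proof.** The first inequality is [1, Theorem 1(1)]. For the second, put $\tilde w_i=\min(\mu y_i,w_i^k)$, so that
$$U\operatorname{Diag}(\tilde w)V^T=\mu(X^k-X^{k+1})-\nabla f(X^k).$$
Let $w_i^+=g'(\sigma_i(X^{k+1}))$ if $\sigma_i(X^{k+1})>0$, and $w_i^+=\tilde w_i\in[0,g'(0)]$ otherwise. The subdifferential formula for singular value functions [11] gives $U\operatorname{Diag}(w^+)V^T+\nabla f(X^{k+1})\in\partial F(X^{k+1})$. Finally, $\|w^+-\tilde w\|\le K\|X^{k+1}-X^k\|$ by Mirsky's inequality $\|\sigma(X)-\sigma(Y)\|\le\|X-Y\|$. ∎

**Definition 2.** Let $N_0=1$, and let $N_\ell/\ell!$ be nondecreasing and log-convex. A penalty belongs to the *Denjoy–Carleman class* $C\{N\}$ if it extends smoothly to an open interval containing $[0,\infty)$ and, on each compact subinterval, satisfies $|g^{(\ell)}|\le C^{\ell+1}N_\ell$ for some $C$ and all $\ell$. The class is *quasianalytic* if $\sum_\ell N_{\ell-1}/N_\ell=\infty$.

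Every such class contains the analytic functions. The Gevrey classes $N_\ell=\ell!^s$, $s>1$, are not quasianalytic.

**Lemma 2.** *If $C\{N\}$ is not quasianalytic, there are smooth $\chi\ge0$ of integral one, supported arbitrarily near $0$, with*
$$\sup_\ell R^\ell\|\chi^{(\ell)}\|_\infty/N_\ell<\infty\quad\text{for every }R>0.\tag{4}$$

**Proof.** For any positive, nonincreasing, summable sequence $(t_\ell)$, there is a compactly supported smooth density with $|\chi^{(\ell)}|\le2^\ell/(t_0\cdots t_\ell)$ [12, Theorem 1.3.5]. Put $c_\ell=N_{\ell-1}/N_\ell$, and choose $\epsilon_j>0$ with $\sum_\ell\min(c_\ell,\epsilon_j)\le2^{-j}$. Take $t_\ell=\sum_j\min(c_\ell,\epsilon_j)$ and $t_0=t_1$. Then $t_\ell/c_\ell\to\infty$, which gives (4). Dilation preserves (4). ∎

### 2.2 A Groove from Three Scalar Functions

Let $\mathcal A$ be a smoothly embedded annulus in a Euclidean space, with coordinates $(r,\varphi)\in(-r_0,r_0)\times\mathbb R/2\pi\mathbb Z$. Let $\mathcal C=\{r=0\}$ be its central curve. We consider functions $F_0,s_1,s_2,s_3$, smooth near $\mathcal C$, with the following properties.

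- **B1.** $F_0$ equals a constant $F_*$ on $\mathcal A$, and $F_0-F_*\ge c\operatorname{dist}(\cdot,\mathcal A)^2$ near $\mathcal C$ for some $c>0$.
- **B2.** Each $s_i$ vanishes on $\mathcal C$, and its slope $\gamma_i(\varphi)=\partial_r(s_i|_{\mathcal A})(0,\varphi)$ is nowhere zero.
- **B3.** For some $q\in\{1,2\}$, both $\cos q\varphi$ and $\sin q\varphi$ are within $C^1$ distance $\varepsilon_0$ of the span of $1$, $\log|\gamma_2/\gamma_1|$ and $\log|\gamma_3/\gamma_1|$.

The absolute constant $\varepsilon_0>0$ is fixed in the next lemma.

Fix a smooth nondecreasing $\beta$ that vanishes for $u\le-\frac12$, equals $u+2$ on $[0,7]$, and is constant for $u\ge\frac{15}2$. Fix a smooth $\alpha:\mathbb R\to[0,1]$, supported in $[\frac12,\frac{13}2]$, with $\alpha=1$ on $[3,4]$ and $|\alpha'|\le\frac12$. Our model groove and its direction are
$$V_0(u,\varphi)=\beta(u)+\alpha(u)\cos q(\varphi+8\pi u),\qquad \xi=\partial_u-8\pi\partial_\varphi .$$
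For $u\in[0,7]$ we have $V_0\ge1$ and $\xi V_0\ge\frac12$.

**Lemma 3.** *Let $\gamma_1=1$ and $\gamma_2,\gamma_3>0$ satisfy B3, and let $C\{N\}$ be non-quasianalytic. There are $\omega>0$ and smooth $\psi_1,\psi_2,\psi_3$, vanishing on a neighbourhood of $(-\infty,0]$ and satisfying (4), such that*
$$V(u,\varphi)=\sum_{i=1}^3\psi_i\big(e^{u/\omega}\gamma_i(\varphi)\big)$$
*has the following properties.*

1. *$|V-V_0|\le\frac14$ and $\xi V\ge\frac14$ for $u\in[0,7]$.*
2. *$\psi_i'(e^{u/\omega}\gamma_i(\varphi))=0$ if $i=1$ and $u\notin[-1,8]$, and also if $i\in\{2,3\}$ and $u\notin[\frac14,\frac{27}4]$.*
3. *$V\ge0$ and $\xi V\ge0$ everywhere, and $V\ge\frac34$ for $u\ge0$.*

**Proof.** Expand the cosine in $V_0$, and replace $\cos q\varphi$ and $\sin q\varphi$ by their approximants from B3. This gives
$$V_1=\beta(u)+v_1(u)+v_2(u)\log\gamma_2(\varphi)+v_3(u)\log\gamma_3(\varphi),$$
with each $v_i$ supported in $[\frac12,\frac{13}2]$. The $C^1$ norm of $V_1-V_0$ is at most an absolute constant times $\varepsilon_0$. Fix $\varepsilon_0$ so that $|V_1-V_0|$ and $|\xi(V_1-V_0)|$ are at most $\frac18$.

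Let $\hat v_i(u)=\int_{-\infty}^uv_i$, and define
$$\psi_1(e^{u/\omega})=\beta+v_1-\frac{\hat v_2+\hat v_3}{\omega},\qquad \psi_i(e^{u/\omega})=\frac{\hat v_i}{\omega}\quad(i=2,3).$$
Then
$$V=\beta+v_1+\sum_{i=2}^3\frac{\hat v_i(u+\omega\log\gamma_i)-\hat v_i(u)}{\omega},$$
which tends to $V_1$ in $C^1$ as $\omega\to0$. For small $\omega$, parts 1 and 2 therefore hold with room to spare. Also $\psi_1'(e^{u/\omega})\ge0$ for $u\notin[\frac12,\frac{13}2]$.

Now convolve each $\psi_i$ with a sufficiently narrow kernel from Lemma 2. This gives (4), preserves parts 1 and 2, and keeps $\psi_1'(e^{u/\omega})\ge0$ for $u\notin[0,7]$. Outside $[0,7]$, the function $V$ is thus independent of $\varphi$ and nondecreasing in $u$. It vanishes for very negative $u$, so part 3 follows from part 1. ∎

### 2.3 A Completion Problem with Three Pinned Singular Values

Our base penalty is given by
$$g_0(0)=0,\qquad g_0'(\theta)=\tfrac12\big(\sqrt{\theta^2+4}-\theta\big).$$
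It is analytic, increasing and unbounded, with $-\frac12\le g_0''<0$ on $[0,\infty)$. Its proximal map is the nonnegative garrote $y\mapsto(y-1/y)_+$ [13]. Hence
$$e(y):=\min_{\theta\ge0}\Big\{g_0(\theta)+\tfrac12(\theta-y)^2\Big\}=\begin{cases}y^2/2,&0\le y\le1,\\ \frac12+\log y,&y\ge1.\end{cases}\tag{5}$$
In particular, $e(y)\ge\frac12+\log y$, with equality exactly when $y\ge1$.

To define the data, let $D_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$, $D_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and $\tau_l=12/l$ for $l=1,\dots,4$. For a small $\delta>0$, put
$$(\Pi_1,\Pi_2,\Pi_3,\Pi_4)=\frac{\big(I+\delta D_2,\ \ I+\delta(D_1-2D_2),\ \ I+\delta(D_2-2D_1),\ \ \delta(I+D_1)\big)}{3+\delta}.$$
The first three matrices are positive definite, and the last is positive semidefinite of rank one. Direct addition gives
$$\sum_l\Pi_l=I,\qquad \sum_l\frac{\Pi_l}{\tau_l}=\frac I{d^2},\qquad d^2=\frac{6(3+\delta)}{3+2\delta}\in(4,6).\tag{6}$$

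Write $\Pi_l=W_l^TW_l$, where $W_1,W_2,W_3$ are $2\times2$ and $W_4$ is $1\times2$. Stack these into $W\in\mathbb R^{7\times2}$, and let $S=\operatorname{Diag}(12,12,6,6,4,4,3)$. By (6), both $W$ and $dS^{-1/2}W$ have orthonormal columns. Complete them to orthogonal matrices $O$ and $O'$. Then
$$\hat Y=O^TS^{1/2}O'=\begin{pmatrix}dI_2&B\\0&Q\end{pmatrix}.$$
After rotating the last five columns of $O'$, we may assume $B=(B_0\ \ 0)$ with $B_0$ of size $2\times2$. The matrix $B_0$ is invertible, because $BB^T=\sum_l\tau_l\Pi_l-d^2I$ is positive definite by (6) and the strict inequality between arithmetic and harmonic means.

For $z\in\mathbb R^2$, set
$$Y(z)=\begin{pmatrix}d&z^TB\\0&Q\end{pmatrix}\in\mathbb R^{6\times6},\qquad X(z)=Y(z)-Y(z)^{-T}.$$
Let $M=Y(0)$, and let $\Omega$ contain all positions except $(1,2)$ and $(1,3)$. The completions of these data are exactly the matrices $Y(z)$. Write $z=(1+r)(\cos\varphi,\sin\varphi)$, and put
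$$\mathcal A=\{X(z):|r|<r_0\},\qquad \theta_i=\tau_i^{1/2}-\tau_i^{-1/2},\qquad s_i(X)=\sigma_{2i-1}(X)-\theta_i\quad(i\le3).$$

**Lemma 4.** *Let $F_0$ be the objective (1)–(2) with penalty $g_0$. For small $\delta$ and $r_0$, conditions B1–B3 hold with $F_*=\min F_0$. Every matrix in $\mathcal C$ has six distinct positive singular values. A global minimizer of $F_0$ has some $\theta_i$ as a singular value only if it lies in $\mathcal C$.*

**Proof.** First we compute the singular values of $Y(z)$. The upper left $2\times2$ block of $(\hat Y\hat Y^T-\tau I)^{-1}$ is $R(\tau)=\sum_l\Pi_l/(\tau_l-\tau)$. So the Schur complement of $QQ^T-\tau I$ in $\hat Y\hat Y^T-\tau I$ is $R^{-1}$. The corresponding Schur complement in $Y(z)Y(z)^T-\tau I$ is $(d^2-\tau)(1-|z|^2)+z^TR^{-1}z$. Since the adjugate is linear on $2\times2$ matrices,
$$\det(YY^T-\tau I)=\det(S-\tau I)\Big[(d^2-\tau)(1-|z|^2)\det R(\tau)+\sum_l\frac{\pi_l}{\tau_l-\tau}\Big],\tag{7}$$
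where $\pi_l=z^T\operatorname{adj}(\Pi_l)z$.

For $|z|=1$ we have $\pi_1,\pi_2,\pi_3>0$ and $\pi_4\ge0$. The six roots of (7) are then $12$, $6$, $4$, and one root in each of $(6,12)$, $(4,6)$ and $[3,4)$. When $\sigma_6(Y(z))\ge1$, the singular values of $X(z)$ are $y-1/y$, with $y$ running over those of $Y(z)$. So on $\mathcal C$ they are distinct and positive, and each $s_i$ vanishes.

For $i\le3$ and any $z$, the value of the polynomial (7) at $\tau_i$ is a nonzero multiple of $(d^2-\tau_i)(1-|z|^2)\det\Pi_i$. Thus $\tau_i$ is a root only if $|z|=1$. At such $z$, the derivative of this root with respect to $|z|^2$ is $(\tau_i-d^2)\det\Pi_i/\pi_i$. So $\gamma_i$ is a nonzero constant divided by $\pi_i$, which proves B2. Moreover, in $C^1$,
$$\log|\gamma_2/\gamma_1|=\text{const}+\delta(\cos2\varphi-3\sin2\varphi)+O(\delta^2),$$
$$\log|\gamma_3/\gamma_1|=\text{const}-2\delta\cos2\varphi+O(\delta^2).$$
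This proves B3 with $q=2$ for small $\delta$.

Second, given any $X$, let $Y=Y(z)$ be the completion that agrees with $X$ in the two missing positions. By Mirsky's inequality and (5),
$$F_0(X)=\sum_ig_0(\sigma_i(X))+\tfrac12\|X-Y\|^2\ge\sum_ie(\sigma_i(Y))\ge3+\log|d\det Q|=:F_*.\tag{8}$$
The last inequality is an equality exactly when $\sigma_6(Y)\ge1$.

Suppose that $\sigma_6(Y)\ge1$. With $Y$ fixed, the second expression in (8) is $\frac12$-strongly convex in $X$, because $g_0(|\theta|)+\theta^2/4$ is convex. It takes its minimum $F_*$ at $X(z)$. Hence
$$F_0(X)-F_*\ge\tfrac14\|X-X(z)\|^2.$$
The first row of $Y^{-T}$ is $(1/d,0,\dots,0)$, so $X(z)$ and $Y(z)$ agree in the missing positions. Therefore $z\mapsto X(z)$ is an embedding and $F_0(X(z))=F_*$. This proves B1. It also shows that the global minimizers are the $X(z)$ with $\sigma_6(Y(z))\ge1$. The last assertion now follows from (7). ∎

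## 3. Convergence Analysis

We now place copies of the groove at smaller and smaller distances from $\mathcal C$. The *limit set* of a sequence is the set of its accumulation points.

**Lemma 5.** *Assume B1–B3, and let $C\{N\}$ be non-quasianalytic. There is an arbitrarily small compact neighbourhood $\mathcal N$ of $\mathcal C$ with the following property. For every small $\eta>0$ there are smooth $h_1,h_2,h_3$, supported in $[-\eta,\eta]$ and satisfying $|h_i^{(\ell)}|\le\eta N_\ell$ for all $\ell$, such that $F=F_0+\sum_ih_i(s_i)$ satisfies:*

1. *$F$ is a constant smaller than $F_*$ on $\mathcal C$, and exceeds that constant on $\mathcal N\setminus\mathcal C$.*
2. *For all $a,b>0$ there is an open set $\mathcal U$, whose closure contains $\mathcal C$, such that every $(a,b)$-descent sequence in $\mathcal N$ starting in $\mathcal U$ has limit set $\mathcal C$.*
3. *Let $T$ be a $C^2$ map from a neighbourhood of $\mathcal C$ into $\mathcal N$, all of whose steps are $(a,b)$-descent steps. Then almost every orbit starting sufficiently near $\mathcal C$ has limit set $\mathcal C$.*

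**Proof.** *Step 1: coordinates.* The normal bundle of $\mathcal A$ is orientable and hence trivial. In tubular coordinates, B1 and Taylor's formula give $F_0-F_*=\tilde\nu^TP\tilde\nu$, where $\tilde\nu$ is the normal coordinate and $P$ is smooth and positive definite. Put $\nu=P^{1/2}\tilde\nu$. By B2 we may replace the coordinate $r$ by $s_1$. Our $h_i$ will be even, so we may also change the signs of $s_2,s_3$. Near $\mathcal C$ we then have
$$F_0=F_*+|\nu|^2,\qquad s_1=r,\qquad s_i=r\gamma_i(\varphi)+O(r^2+|\nu|),\quad\gamma_i>0.$$
The new slopes are the old ratios $|\gamma_i/\gamma_1|$, so Lemma 3 applies. We measure lengths and gradients in these coordinates, which only changes $a$ and $b$. Write $\varrho=(r^2+|\nu|^2)^{1/2}$.

*Step 2: the perturbation.* Put
$$\Lambda=e^{7/\omega},\qquad H_j=\sum_i\psi_i(\Lambda^j|s_i|),\qquad u_j=\omega\log|r|+7j.$$
For every $j$, the field $\xi$ in the variables $(u_j,\varphi)$ is $\omega^{-1}r\partial_r-8\pi\partial_\varphi$.

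Let $\mathcal N=\{\varrho\le\varepsilon\}$, and let $\mathcal K$ be the part of $\mathcal N\setminus\mathcal C$ where $|\nu|\le\varepsilon|r|$. Both $s_i/r-\gamma_i$ and its $\xi$-derivative are $O(|r|+|\nu|/|r|)$. For small $\varepsilon$ it follows that, on $\mathcal K$ and uniformly in $j$,
$$(H_j,\xi H_j)=(V,\xi V)(u_j,\varphi)+O(|r|+|\nu|/|r|).\tag{9}$$
By Lemma 3(2), the error is zero when $u_j\notin[0,7]$. Fix $\varepsilon$ so that the error is always below $\frac18$. Then, on $\mathcal K$:

- $H_j\ge0$, with strict inequality if $u_j\ge0$;
- $\xi H_j\ge0$, with strict inequality if $u_j\in[0,7]$.

Define
$$\bar h_i(s)=\sum_{j\ge j_0}A_j\psi_i(\Lambda^j|s|),\qquad h_i=\bar h_i-\bar h_i(\infty).$$
Take $j_0$ so large that $\bar h_i$ is constant for $|s|\ge\eta$. By (4), we can choose $A_j>0$ so small that $|\bar h_i^{(\ell)}|\le\eta N_\ell/2$ for all $\ell$, and so that $A_j\Lambda^{2j}\to0$. All derivatives of $\bar h_i$ vanish at $0$.

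On $\mathcal C$, the function $F$ equals $F_*-\sum_i\bar h_i(\infty)$. This is less than $F_*$ by Lemma 3(3). The excess of $F$ over this value is
$$E=|\nu|^2+H,\qquad H=\sum_{j\ge j_0}A_jH_j.$$
On $\mathcal K$ we have $E>0$, and $\xi E>0$ if $|r|\le\Lambda^{-j_0}$.

On $\mathcal N\setminus(\mathcal K\cup\mathcal C)$, the quantities $|\nu|$ and $\varrho$ are comparable, while $H=O(\eta\varrho^2)$ and $\nabla H=O(\eta\varrho)$. So $E>0$ and $\nabla E\ne0$ there for small $\eta$. This proves part 1. It also shows that all stationary points sufficiently near $\mathcal C$ lie on $\mathcal C$.

*Step 3: two kinds of descent sequences.* Let $(x^k)$ be a descent sequence in $\mathcal N$ that starts close to $\mathcal C$. It stays close, because the sublevel sets of $E$ in $\mathcal N$ shrink to $\mathcal C$. Its step lengths $\Delta_k$ tend to zero, and hence so does $\nabla E(x^k)$. By Step 2, $\varrho_k\to0$.

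Lift $\varphi$ to $\mathbb R$. Let $n_k=|\nu^k|$, and let $G_k$ be the maximum of $|\nabla H|$ on the segment $[x^k,x^{k+1}]$. Definition 1 gives
$$n_{k+1}^2+a\Delta_k^2\le n_k^2+G_k\Delta_k,\qquad 2n_{k+1}\le b\Delta_k+G_k.$$
The first inequality implies $n_{k+1}^2+\frac a2\Delta_k^2\le n_k^2+G_k^2/(2a)$. Combining this with the second, we get
$$n_{k+1}\le\zeta n_k+CG_k,\qquad \Delta_k\le C(n_k+G_k),\qquad \zeta=(1+a/b^2)^{-1/2}.\tag{10}$$
Here and below, $C$ is independent of the sequence and of $j,k$. Since $a\Delta_k^2\le E(x^k)\le C\varrho_k^2$ and $\nabla H=O(\varrho^2)$, we also have
$$G_k\le C\varrho_k^2.\tag{11}$$

Fix $\zeta'\in(\zeta,1)$. Choose $\kappa\in(0,\varepsilon)$ small, and then restrict the starts to a sufficiently small neighbourhood of $\mathcal C$. If the sequence never enters the cone $\{|\nu|<\kappa|r|\}$, then (10) and (11) give $n_{k+1}\le\zeta'n_k$, and so
$$\varrho_k\le C\zeta'^{\,k}\varrho_0.\tag{12}$$

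If instead $x^k$ is in this cone, they give $r_{k+1}/r_k\ge\zeta/\zeta'$ and
$$\frac{n_{k+1}}{|r_{k+1}|}\le\zeta'\frac{n_k}{|r_k|}+C|r_k|<\kappa.$$
The sequence then remains in the cone, $r_k$ keeps its sign, and
$$n_k/|r_k|\to0,\qquad \Delta_k/|r_k|\to0.\tag{13}$$

*Step 4: a sequence in the cone has limit set $\mathcal C$.* By (13), $\log|r_k|$ tends to $-\infty$ with vanishing increments. For each large $j$, there is therefore a stretch of consecutive iterates that stays in $\{2\le u_j\le5\}$ and runs from $u_j=5-o(1)$ to $u_j=2+o(1)$. Here $o(1)$ refers to $j\to\infty$. Let $k_1$ be the first index of the stretch.

In this part of the cone, every $H_l$ with $l\ne j$ is constant. So $G_k\le CA_j\Lambda^j$, and (10) gives
$$n_k\le\zeta^{k-k_1}n_{k_1}+CA_j\Lambda^j.$$
While the first term exceeds $A_j\Lambda^j$, the total distance travelled is at most $Cn_{k_1}=o(\Lambda^{-j})$. During that time $u_j$ changes by $o(1)$. On the rest of the stretch, $n_k^2\le CA_j^2\Lambda^{2j}=o(A_j)$. There (9) and (13) yield
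$$E(x^k)=c_j+A_j\big(V(u_j(x^k),\varphi_k)+o(1)\big),\tag{14}$$
with $c_j$ independent of $k$.

Take a portion of this remaining stretch that stays in $\{3\le u_j\le4\}$ and runs from $4-o(1)$ to $3+o(1)$. Suppose that its angles $\varphi_k$ lie in an interval of length $2\pi$. Then the phase $\varphi+8\pi u_j$ falls by at least $6\pi-o(1)$, in increments of size $o(1)$. So the cosine in $V_0$ equals $-1+o(1)$ at one index and $1-o(1)$ at a later index.

Between these indices, $V_0$ rises by at least $1-o(1)$, and $V$ rises by at least $\frac12-o(1)$. For large $j$ this contradicts (14), since $E(x^k)$ is nonincreasing. Hence, for every large $j$, the angles sweep an interval longer than $2\pi$ in vanishing increments. The limit set is therefore $\mathcal C$. This proves part 2, with $\mathcal U$ the part of the cone near $\mathcal C$.

*Step 5: almost every orbit enters the cone.* Apply (10) and (11) to the step from $x$ to $T(x)$, and let $x$ approach $\mathcal C$. At each point of $\mathcal C$, and for every vector $v$ with $\nu$-component $v_\nu$, we obtain
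$$|(DT\,v)_\nu|\le\zeta|v_\nu|,\qquad |DT\,v-v|\le C|v_\nu|.$$
Consider two orbits that never enter the cone, start in $\{\varrho<\varepsilon_1\}$, and initially differ only in $r$. Let $v^k$ be their difference. By (12), the segment between their $k$-th points lies in $\{\varrho\le C\varepsilon_1\zeta'^{\,k}\}$. Since $T$ is $C^2$,
$$|v^{k+1}_\nu|\le\zeta|v_\nu^k|+C\varepsilon_1\zeta'^{\,k}|v^k|,\qquad |v^{k+1}-v^k|\le C|v^k_\nu|+C\varepsilon_1\zeta'^{\,k}|v^k|.$$
Summing, and using $v_\nu^0=0$, gives $|v^{k+1}-v^0|\le C\varepsilon_1\max_{l\le k}|v^l|$. For small $\varepsilon_1$, induction yields $|v^k-v^0|\le|v^0|/2$ for all $k$. But the $r$-component of $v^k$ tends to zero, so $v^0=0$.

The starts whose orbits avoid the cone thus form a relatively closed set that meets each $r$-line at most once. By Fubini's theorem this set is null, which proves part 3. ∎

**Theorem 1.** *Let $M$ and $\Omega$ be the $6\times6$ data of Section 2.3, and let $C\{N\}$ be non-quasianalytic. There is an unbounded penalty $g\in C\{N\}$, with $g(0)=0$, $g'>0$ and $-1<g''<0$, such that (1)–(2) satisfies A1–A3 and has the following properties.*

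1. *The set of global minimizers is the smooth closed curve $\mathcal C$.*
2. *For each $\mu>1$ there is a neighbourhood of $\mathcal C$ such that, from almost every start in it, IRNN has limit set $\mathcal C$.*
3. *For all $a,b>0$ there is a nonempty open set from which every $(a,b)$-descent sequence has limit set $\mathcal C$.*

**Proof.** Apply Lemmas 4 and 5, and put
$$g(\theta)=g_0(\theta)+\sum_{i=1}^3h_i(\theta-\theta_i).$$
For small $\eta$, this penalty has the stated properties, and A3 holds because $g$ is unbounded. Take $\mathcal N$ so small that, on it, all singular values other than $\sigma_{2i-1}$ stay a fixed distance from $\theta_i$. For small $\eta$, the objective then equals $F_0+\sum_ih_i(s_i)$ on $\mathcal N$.

Consider the matrices outside the interior of $\mathcal N$ that have a singular value within $\eta_1$ of some $\theta_i$. By Lemma 4 and the coercivity of $F_0$, there are $\eta_1,c>0$ such that $F_0\ge F_*+c$ on this set. For $\eta<\eta_1$, we have $F=F_0$ at all other matrices outside $\mathcal N$. Thus $F\ge F_*$ outside $\mathcal N$ for small $\eta$, and Lemma 5(1) gives part 1. Descent sequences that start close to $\mathcal C$ cannot leave $\mathcal N$, so Lemma 5(2) gives part 3.

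Finally, let $X=U\operatorname{Diag}(\sigma)V^T\in\mathcal C$. Stationarity gives
$$X-\nabla f(X)/\mu=U\operatorname{Diag}\big(\sigma_i+g'(\sigma_i)/\mu\big)V^T.$$
Since $g''>-\mu$, these diagonal entries are distinct and ordered like the $\sigma_i$. Each also exceeds its threshold. The map (3) therefore fixes $\mathcal C$ and is smooth near it. Lemma 1 and Lemma 5(3) give part 2. ∎

In these runs, the pair of imputed entries accumulates at every point of the ellipse $\{z^TB_0:|z|=1\}$. Bordering the data and the start with observed zeros gives nonconvergent runs of rank six in every larger size.

**Theorem 2.** *For a Denjoy–Carleman class $C\{N\}$, the following are equivalent.*

1. *The class is quasianalytic.*
2. *For every $g\in C\{N\}$ satisfying A1, every loss (2) and every $\mu>1$, each bounded IRNN sequence converges.*

**Proof.** Theorem 1 shows that 2 implies 1. The converse combines three published results.

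First, the restrictions to compact boxes of the functions in a quasianalytic class generate an o-minimal structure [14]. Singular values are semialgebraic, so $F$ is definable in this structure on every ball. Second, definable lower semicontinuous functions have the KL property [15]. Third, a bounded descent sequence of a continuous KL function converges [2, Theorem 2.9]. A bounded IRNN sequence is a descent sequence by Lemma 1. ∎

## 4. Extension to Other Problems

The base penalty $g_0$ was chosen to fit the loss (2). If other least squares losses are allowed, a counterexample lies next to any penalty that has negative curvature somewhere. This covers seven of the eight penalties listed in [1], the exception being Capped $L_1$.

**Theorem 3.** *Let $\tilde g$ satisfy A1 and be $C^2$ near some $\theta_0>0$ with $\tilde g''(\theta_0)<0$. One can modify $\tilde g$ on an arbitrarily short interval, by an arbitrarily small amount in $C^2$, to get a penalty $g$ that satisfies A1 and has the following property. For some strongly convex least squares loss on $\mathbb R^{6\times6}$, the objective (1) has a closed curve $\mathcal C$ of local minimizers. For each $\mu>L(f)$, IRNN has limit set $\mathcal C$ from almost every sufficiently nearby start.*

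**Proof.** Use a cutoff to replace $\tilde g$ by its second-order Taylor polynomial on a short open interval $J$ around $\theta_0$. The $C^2$ norm of this change tends to zero with the length of $J$. On $J$, the penalty is now $c+\lambda\theta-K\theta^2/2$ with $\lambda,K>0$.

Let $R_1=I$, $R_2=(I+\delta D_1)^{1/2}$ and $R_3=(I+\delta D_2)^{1/2}$. Choose distinct $\theta_1,\theta_2,\theta_3\in J$ and a small $t>0$. Let $\mathcal P$ be the affine plane of block diagonal matrices
$$\bigoplus_{i=1}^3\Big(\theta_iI+tR_i(I+z_1D_1+z_2D_2)R_i\Big),\qquad z\in\mathbb R^2.$$
Let $\mathcal A\subset\mathcal P$ be a thin annulus around $\mathcal C=\{|z|=1\}$. Its matrices are positive definite, with six distinct eigenvalues in $J$. Take
$$f(X)=\tfrac K2\|X-(\lambda/K)I\|^2+\tfrac12\operatorname{dist}(X,\mathcal P)^2.$$
Near $\mathcal C$, the objective is a constant plus $\lambda(\|X\|_*-\operatorname{tr}X)+\frac12\operatorname{dist}(X,\mathcal P)^2$. So B1 holds.

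Let $s_i$ be the singular value closest to $\theta_i$, minus $\theta_i$. The matrices $R_i(I+z_1D_1+z_2D_2)R_i$ have determinants proportional to $1-|z|^2$, and traces $2$, $2(1+\delta z_1)$ and $2(1+\delta z_2)$. The slopes $\gamma_i$ are therefore nonzero multiples of $1$, $(1+\delta\cos\varphi)^{-1}$ and $(1+\delta\sin\varphi)^{-1}$. This gives B2, and B3 with $q=1$ for small $\delta$.

Add the functions $h_i(\theta-\theta_i)$ of Lemma 5 to the penalty. For small $\eta$, A1 is preserved, and $g''>-(K+1)=-L(f)$ on $J$. As in Theorem 1, IRNN fixes $\mathcal C$ and is smooth near it. Lemma 1 and Lemma 5(3) finish the proof. ∎

Lemma 5 also applies to sparse recovery. The proximal form of reweighted $\ell_1$ minimization [16] soft-thresholds the $l$-th entry of $x^k-\nabla f(x^k)/\mu$ at level $g'(|x_l^k|)/\mu$.

**Theorem 4.** *For some $n$, there are a strongly convex least squares loss $f$ on $\mathbb R^n$ and a $C^\infty$, strictly concave penalty satisfying A1, such that $\sum_lg(|x_l|)+f(x)$ has a closed curve $\mathcal C$ of local minimizers. For each $\mu>L(f)$, the reweighted $\ell_1$ iteration has limit set $\mathcal C$ from almost every sufficiently nearby start.*

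**Proof.** For $z=(r,z_1,\dots,z_4)$, let
$$p(z)=(z_1^2+z_2^2-1)^2+(z_3-rz_1)^2+(z_4-rz_2)^2.$$
Its zero set $Z$ is an annulus, away from which $p$ locally grows quadratically. Powers of linear forms span the polynomials. So $p(z)=\sum_{l=1}^ne_l((\Gamma z)_l)$ for univariate polynomials $e_l$ and an injective matrix $\Gamma$. We may take the first three entries of $\Gamma z$ to be $r$, $r+\delta z_3$ and $r+\delta z_4$.

Let the compact interval $J$ contain in its interior all $(\Gamma z)_l$ with $z\in Z$ and $r=0$. Take $K>3\max_l\max_J|e_l''|$. For $y\in J$, define
$$\phi_l(y)=y-e_l'(y)/K,\qquad q_l(\phi_l(y))=e_l(y)-e_l'(y)^2/(2K).$$
Then $q_l'(\phi_l(y))=e_l'(y)$ and $|q_l''|\le K/2$. Hence $q_l(x)+\frac K2(x-y)^2$ is $\frac K2$-strongly convex in $x$, with minimum $e_l(y)$ at $\phi_l(y)$.

Let $\phi$ apply the $\phi_l$ coordinatewise, and let $\Gamma z$ be the projection of $x$ onto the range of $\Gamma$. Near the curve $\phi(\Gamma(Z\cap\{r=0\}))$ we have
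$$F_0(x):=\sum_lq_l(x_l)+\tfrac K2\|x-\Gamma z\|^2\ \ge\ p(z)+\tfrac K4\|x-\phi(\Gamma z)\|^2.$$
For $z\in Z$, the equation $\nabla p(z)=0$ says that $\phi(\Gamma z)$ projects to $\Gamma z$. So $F_0(\phi(\Gamma z))=0$, and B1 holds on a thin annulus in $\phi(\Gamma Z)$. The functions $s_i=x_i-\phi_i(0)$ have slopes proportional to $1$, $1+\delta\cos\varphi$ and $1+\delta\sin\varphi$. Thus B2 and B3 hold for small $\delta$.

Translate the coordinates so that their ranges become disjoint compact intervals in $(0,\infty)$. On the $l$-th interval, set $g'(x)=q_l'(x)-Kx+b_l$, which is strictly decreasing. Choose the constants $b_l$ so that $g'$ is positive and decreases from each interval to the next. Extend it to a smooth, positive, strictly decreasing function on $[0,\infty)$, and put $g(0)=0$.

Then $F_0-\sum_lg(x_l)$ is a strongly convex quadratic, and so equals a least squares loss up to a constant. Add the functions $h_i$ of Lemma 5 to $g$ on the intervals of the first three coordinates. For small $\eta$, the penalty remains increasing and strictly concave. Near $\mathcal C$, the iteration is the smooth map $x\mapsto x-\nabla F(x)/\mu$. Its steps are descent steps, since $\nabla^2F$ is bounded there and $\nabla^2F\preceq L(f)I$. Lemma 5(3) applies. ∎

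## 5. Conclusions and Future Work

The guarantee of [1] for accumulation points cannot be strengthened to convergence under A1–A3. This remains so for matrix completion with two missing entries, with a smooth strictly concave penalty, and with a random start near the global minimizers. Among Denjoy–Carleman classes, quasianalyticity is exactly the condition that makes all bounded runs converge.

Our penalties are constructed for the purpose, and analytic ones such as the Logarithm fall on the convergent side of Theorem 2. The examples also keep the penalty fixed and start near the minimizers. It remains to decide whether the same behaviour occurs from the zero start used in the experiments of [1], and which compact connected sets can arise as limit sets.
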